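\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Emp}{\operatorname{Err}_{\mathbf z}^{\mathcal P}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A Short Proof of Learnability From Biased Soft Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher that seldom ranks the true label first can still train an accurate student.
Yuan, Xu, Shi, Geng and Rui formalized this in a sample complexity theorem for empirical risk minimization (ERM), under the condition $\Delta+\gamma<1$ on the unreliability and the ambiguity of the soft labels.
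We show that the theorem is false as printed, because the rate in its sample size formula is incorrect.
We then give a short proof of the theorem with that rate corrected.
The learner, the whole range $\Delta+\gamma<1$ and the rest of the formula are retained.
The proof is one chain of inequalities, resting on a calculation for a single example and a cancellation of signs.
Its tail exponent is optimal to first order.
The estimate that the original argument aims at, which concerns only hypotheses of zero empirical error, is proved with the printed sample size by one union bound.
\end{abstract}

\section{Introduction}
In knowledge distillation a student is trained on soft labels produced by a teacher, and these may be far from the ground truth.
\citet{yuan} describe such labels through their top-$k$ sets.
The unreliability degree $\Delta$ is the probability that the set misses the true label, and the ambiguity degree $\gamma$ bounds the probability that it contains a given wrong label.
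Their main theorem states that ERM learns a class of finite Natarajan dimension whenever $\Delta+\gamma<1$, and it gives an explicit sample size.

Their argument passes to a second sample by a Chernoff bound, sorts the pairs of examples into three types, sums over all swaps and maximizes over the numbers of pairs of each type.
We ask:
\begin{center}
\fbox{\textit{How little is needed to prove that $\Delta+\gamma<1$ makes ERM succeed?}}
\end{center}

The answer requires a correction first.
\emph{The printed sample size is not sufficient, so the literal statement has no proof.}
The original argument excludes bad hypotheses of \emph{zero} empirical error.
When $\Delta>0$, even the target makes empirical errors, and a bad hypothesis has only to make no more than the target does.
Our proof makes this comparison directly, and it is shorter than the argument for zero error.
The contributions are as follows.
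\begin{itemize}
\item We prove the main theorem with its rate corrected, for every ERM learner and all $\Delta+\gamma<1$ (Theorem~\ref{main}).
The only outside tools are Markov's inequality and Natarajan's counting lemma. The original argument also uses that lemma, and we include its proof.
\item We prove the original zero-error estimate, with exactly the printed sample size and without a second sample (Theorem~\ref{zero}).
\item We give a lower bound for all learners (Theorem~\ref{lower}).
It refutes the printed statement and shows that the corrected rate cannot be improved by more than a constant factor.
\end{itemize}

\section{Related Work}
\textbf{Partial Labels and Soft Labels.}
The ambiguity degree is due to \citet{cour}.
\citet{liu} proved ERM learnability for $\Delta=0$, using the double sampling method of \citet{vc} and \citet{behw}.
\citet{yuan} adapted that proof to $\Delta>0$.
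These two papers are the closest to ours.
All our comments on the second refer to its arXiv version of February 2023; we know of no earlier correction or shorter proof.
\citet{wang} treat general indirect supervision through Rademacher averages, which gives sample sizes of order $\eps^{-2}$ rather than $\eps^{-1}$, up to logarithms.

\medskip\noindent
\textbf{Fast Rates Under Label Noise.}
Minimizing disagreements with noisy labels was analyzed by \citet{angluin}.
The order $\eps^{-1}$ under bounded noise is well known, and we do not claim it as new.
For binary classes, \citet{massart} obtain it by localization and concentration of empirical processes, and \citet{zh} by shifted symmetrization and offset Rademacher processes.
\citet{li} give multiclass rates, using a learner other than ERM.

Several ideas in our proof come from earlier work.
The weight in Lemma~\ref{one} is the exponential tilt of \citet{chernoff}.
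Exponential moments over an exchangeable double sample are used by \citet{catoni} and \citet{gsz}, and our unequal treatment of the two samples is a multiplicative form of the shift in \citet{zh}.
Writing a power of the risk as an expectation over fresh points is also standard; see \citet{hk} for a recent use.
What we add is a choice of weights under which the noise and the fresh points cancel, so that no deviation inequality is left to prove.

Section~\ref{method} states the results and Section~\ref{wsl} applies them to weak supervision.
The entire proof of the main theorem is in Appendices~\ref{pone}--\ref{pmain}.

\section{Methodology}\label{method}
\subsection{Preliminary}
Let $\mathcal X$ be the instance space and $\mathcal Y=\{1,\dots,c\}$ the set of labels.
An example is a random triple $(x,y,S)$, where $y$ is the true label and $S\subseteq\mathcal Y$ is the top-$k$ set of the soft label.
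The dataset $\mathbf z$ consists of $n$ independent copies $(x_i,y_i,S_i)$, with the $y_i$ hidden from the learner.
For $h$ in a class $\cH\subseteq\mathcal Y^{\mathcal X}$, put
\[
\Err(h)=\Pr(h(x)\ne y),\qquad \Emp(h)=\frac1n\sum_{i=1}^n\I(h(x_i)\notin S_i).
\]
An ERM learner $\cA(\mathbf z)$ returns a minimizer of $\Emp$ over $\cH$, with any rule for ties.
Throughout, $\eps,\delta\in(0,1)$, logarithms are natural, and measurability is assumed as usual.

A set $U\subseteq\mathcal X$ is \emph{shattered} if two distinct labels can be assigned to each of its points so that $\cH$ realizes all $2^{|U|}$ choices between them.
The Natarajan dimension $d$ is the largest size of a shattered set, and we assume $1\le d<\infty$.
For a finite nonempty $T\subseteq\mathcal X$, let $\cH_T$ be the set of restrictions to $T$ of members of $\cH$.
The lemma of \citet{natarajan}, reproved in Appendix~\ref{pnat}, says that
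\begin{equation}\label{nat}
|\cH_T|\le(|T|c^2)^d .
\end{equation}

We work under two conditions.
\begin{itemize}
\item[(A1)] There is $h^*\in\cH$ with $y=h^*(x)$ almost surely.
\item[(A2)] For almost every $x$, $\Pr(y\notin S\mid x)\le\Delta$, and $\Pr(j\in S\mid x)\le\gamma$ for all $j\ne h^*(x)$.
\end{itemize}
This is the setting in which \citet{yuan} argue.
They describe their bound as one for the realizable case.
They define $\Delta$ as an average, but the proof of their second lemma uses it conditionally on each example.
Section~\ref{extremal} shows that learnability fails without these conventions.

\subsection{Theoretical Analysis}
For a \emph{rate} $r>0$, define the sample size
\[
N(r)=\frac2r\left(d\Big(\log(2d)+\log\frac1r+2\log c\Big)+\log\frac1\delta+1\right).
\]
The main theorem of \citet{yuan}, in which $c$ is written $L$, claims that $\Err(\cA(\mathbf z))<\eps$ with probability $1-\delta$ once $n>N(a)$, where
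\begin{equation}\label{printed}
a=\frac{\theta\eps}{2}+\log\frac1{2-2\Delta},\qquad \theta=\log\frac{2(1-\Delta)}{1-\Delta+\gamma}.
\end{equation}
If $\Delta<1/2$, then $a<0$ for small $\eps$, and $N(a)$ is undefined.
If $\Delta>1/2$, then $N(a)$ stays bounded as $\eps\to0$.
We replace $a$ by $\log(1+\kappa\eps)$, where
\[
p=1-\max(\Delta,\gamma),\qquad q=\min(\Delta,\gamma),\qquad \kappa=(\sqrt p-\sqrt q)^2 .
\]
Note that $p-q=1-\Delta-\gamma$ and $p+q\le1$, so $\frac12(1-\Delta-\gamma)^2\le\kappa\le1$.

\begin{theorem}[Main theorem, corrected]\label{main}
Assume (A1) and (A2), with $\Delta,\gamma>0$ and $\Delta+\gamma<1$.
Every ERM learner satisfies, for all $n\ge1$,
\begin{equation}\label{moment}
\E\big[(1+\kappa\Err(\cA(\mathbf z)))^n\big]\le(2nc^2)^d .
\end{equation}
Consequently, if $0<r\le\log(1+\kappa\eps)$ and $n>N(r)$, then $\Err(\cA(\mathbf z))<\eps$ with probability at least $1-\delta$.
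\end{theorem}

For the proof, set $t=\sqrt{p/q}>1$ and
\[
e_h(x)=\I(h(x)\ne h^*(x)),\qquad w_h(x,S)=t^{\,\I(h(x)\in S)-\I(h^*(x)\in S)} .
\]
The product of the weights $w_h$ over the dataset is at least $1$ exactly when $h$ fits the data at least as well as $h^*$.
The first lemma says that each true mistake shrinks the expected product by a factor $1-\kappa$.

\begin{lemma}\label{one}
Under the conditions of Theorem~\ref{main}, for almost every $x$ and every $h$,
\[
\E[w_h(x,S)\mid x]\le1-\kappa e_h(x).
\]
\end{lemma}

The second lemma says that this pays for a factor $1+\kappa$ at each mistake on a fresh sample.

\begin{lemma}\label{two}
Let $x_1,\dots,x_n,x_1',\dots,x_n'$ be i.i.d., and let $T$ be the set of these points. For $0\le\kappa\le1$,
\[
\E\sum_{h\in\cH_T}\prod_{i=1}^n(1-\kappa e_h(x_i))(1+\kappa e_h(x_i'))\le\E|\cH_T| .
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{pone} and~\ref{ptwo}.
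The product of the fresh factors has mean exactly $(1+\kappa\Err(h))^n$, so the two lemmas give \eqref{moment} at once (Appendix~\ref{pmain}).
This identity takes the place of the usual Chernoff step for the second sample.
The cancellation in Lemma~\ref{two} takes the place of the three types of pairs, the binomial sum and the maximization.

We next turn to the estimate that \citet{yuan} set as the goal of their proof.
It says that for $n>N(a)$, the probability that some $h\in\cH$ has $\Err(h)\ge\eps$ and $\Emp(h)=0$ is at most $\delta$.
This is true in a stronger form, which needs neither (A1) nor a pointwise bound on the unreliability.

\begin{theorem}\label{zero}
Suppose that $\Pr(y\notin S)=\Delta$, that $\Pr(j\in S\mid x,y)\le\gamma$ for $j\ne y$, and that $\Delta+\gamma<1$.
If $a>0$ and $n>N(a)$, then
\[
\Pr\big(\exists h\in\cH:\ \Emp(h)=0\big)<\delta .
\]
\end{theorem}

The proof, in Appendix~\ref{pzero}, is a union bound.
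It also locates the gap in the original argument.
At the printed sample size there is, with high probability, no hypothesis of zero empirical error at all, good or bad.
Excluding the bad ones therefore says nothing about the minimizer.

\subsection{Extremal soft labels}\label{extremal}
We now show that the correction is necessary.
Fix $\Delta,\gamma>0$ with $\Delta+\gamma<1$, and take $k=2$ and $c=2+\lceil2/\gamma\rceil$.
Let $\mathcal X=\{\xi_0,\xi_1\}$ with $\Pr(x=\xi_1)=\eps$.
Let $\cH=\{h_1,h_2\}$, where $h_j(\xi_0)=1$ and $h_j(\xi_1)=j$, so that $d=1$.
Given $x$ and $y=h^*(x)$, draw
\[
S\cap\{1,2\}=\begin{cases}
\{y\}&\text{with probability }p,\\
\{3-y\}&\text{with probability }q,\\
\{1,2\}\text{ if }\gamma>\Delta,\text{ and }\emptyset\text{ otherwise}&\text{with probability }|\Delta-\gamma|.
\end{cases}
\]
Complete $S$ to two elements with a uniformly random subset of $\{3,\dots,c\}$, and let the soft label be uniform on $S$.
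At both points, $S$ misses $y$ with probability exactly $\Delta$ and contains $3-y$ with probability exactly $\gamma$.
It contains any other given label with probability at most $2/(c-2)\le\gamma$.

\begin{theorem}\label{lower}
In this problem, for every learner and every $n$, there is a target $h^*\in\cH$ for which the output $\hat h$ satisfies
\begin{equation}\label{lb}
\Pr(\Err(\hat h)\ge\eps)\ge\frac12\max\Big\{(1-\eps)^n,\ (1-\kappa\eps)^n\,t^{-\sqrt n}\Big\}.
\end{equation}
Hence a rate $r>0$ for which $n>N(r)$ suffices for all $\delta$ must satisfy $r\le2\log\frac1{1-\kappa\eps}$.
\end{theorem}

The proof is in Appendix~\ref{plower}. We draw three conclusions.
\begin{itemize}
\item \emph{The printed theorem is false.}
Take $\Delta=3/4$, $\gamma=1/5$, $\eps=1/100$ and $\delta=1/4$.
Then $c=12$, $a\approx0.694$ and $N(a)\approx24.3$.
With $n=25$, every learner fails on some target with probability at least $\frac12(0.99)^{25}\ge3/8>\delta$.
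\item \emph{Deleting the second term of $a$ does not repair it.}
At $\Delta=1/2$ and $\gamma=2/5$ that term vanishes, and $\kappa<0.006$.
For every $\eps$ we have $a=\theta\eps/2>0.05\eps$, whereas $2\log\frac1{1-\kappa\eps}<0.013\eps$.
\item \emph{The constant $\kappa$ is optimal.}
By \eqref{moment}, the failure probability of ERM decays in $n$ with exponent at least $\log(1+\kappa\eps)$.
By \eqref{lb}, no learner can guarantee an exponent above $\log\frac1{1-\kappa\eps}$.
Both are $\kappa\eps+O(\kappa^2\eps^2)$ as $\kappa\eps\to0$.
\end{itemize}
In particular, the printed claim holds when $0<a\le\log(1+\kappa\eps)$ and fails when $a>2\log\frac1{1-\kappa\eps}$.
We do not decide it between these thresholds, whose ratio tends to $2$ as $\kappa\eps\to0$.

Finally, neither of our conventions can be dropped.
Without (A1), every member of $\cH$ may have error $1$.
If $\Delta$ is only an average, keep the class above and give $\xi_1$ mass $\Delta$.
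Let $S=\{1\}$ at $\xi_0$, and let $S$ be a uniformly random singleton from $\{3,\dots,c\}$ at $\xi_1$.
Then $\gamma=1/(c-2)$, so $\Delta+\gamma<1$ for large $c$, but the data do not depend on the target.
For every $n$ and every learner, one of the targets forces error at least $\Delta$ with probability at least $1/2$.

\section{Adaptations to weakly-supervised learning}\label{wsl}
\subsection{Partial label learning}
The proof of Theorem~\ref{main} never uses $|S|=k$, so it covers unreliable candidate sets of varying size.
For candidate sets that always contain the true label, \citet{liu} proved that $n>N(\theta\eps/2)$ suffices, where $\theta=\log\frac2{1+\gamma}$.
We recover their theorem with less than half the sample size.

\begin{corollary}
Assume (A1) and (A2) with $\Delta=0$ and $0<\gamma<1$.
If $n>N(\theta\eps)$, then $\Err(\cA(\mathbf z))<\eps$ with probability at least $1-\delta$.
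\end{corollary}

Indeed, (A2) also holds for every $\Delta>0$, and letting $\Delta\downarrow0$ gives \eqref{moment} with $\kappa=1-\gamma$.
Since $1+(1-\gamma)\eps\ge(2-\gamma)^\eps\ge e^{\theta\eps}$, the last paragraph of Appendix~\ref{pmain} applies with $r=\theta\eps$.

\subsection{Learning with additive noise}
Suppose that $S$ is the top-$k$ set of the one-hot vector of $y$ plus noise.
Let the noise be independent of $x$, with i.i.d.\ coordinates that have a density.

\begin{corollary}
Assume (A1), and let $\Delta=\Pr(y\notin S)$.
If $0<\Delta<1-k/c$, then Theorem~\ref{main} applies with $\gamma=(k-1+\Delta)/(c-1)$.
\end{corollary}

This value of $\gamma$ appears in \citet{yuan}.
By symmetry, $\Pr(y\notin S\mid x)$ is constant and all wrong labels are equally likely to lie in $S$.
Thus (A2) holds with $1-\Delta+(c-1)\gamma=k$, and $\Delta+\gamma<1$ is equivalent to $\Delta<1-k/c$.

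\section{Conclusion}
The condition $\Delta+\gamma<1$ proposed by \citet{yuan} does make ERM succeed, although not at the printed sample size.
Their formula becomes valid with the rate $\log(1+\kappa\eps)$.
The proof balances a factor $1-\kappa$ for each mistake on the dataset against a factor $1+\kappa$ for each mistake on a fresh sample.

\begin{thebibliography}{99}
\bibitem[Angluin and Laird(1988)]{angluin}
D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning} 2:343--370, 1988.

\bibitem[Blumer et~al.(1989)]{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36:929--965, 1989.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Chernoff(1952)]{chernoff}
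H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} 23:493--507, 1952.

\bibitem[Cour et~al.(2011)]{cour}
T.~Cour, B.~Sapp and B.~Taskar. Learning from partial labels. \emph{Journal of Machine Learning Research} 12:1501--1536, 2011.

\bibitem[Gr\"unwald et~al.(2021)]{gsz}
P.~Gr\"unwald, T.~Steinke and L.~Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. arXiv:2106.09683, 2021.

\bibitem[Hanneke and Kontorovich(2026)]{hk}
S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

\bibitem[Li et~al.(2026)]{li}
X.~Li, A.~Han, J.~Jiang and J.~Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

\bibitem[Liu and Dietterich(2014)]{liu}
L.-P. Liu and T.~G. Dietterich. Learnability of the superset label learning problem. \emph{ICML}, PMLR 32(2):1629--1637, 2014.

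\bibitem[Massart and N\'ed\'elec(2006)]{massart}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics} 34:2326--2366, 2006.

\bibitem[Natarajan(1989)]{natarajan}
B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning} 4:67--97, 1989.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications} 16:264--280, 1971.

\bibitem[Wang et~al.(2020)]{wang}
K.~Wang, Q.~Ning and D.~Roth. Learnability with indirect supervision signals. \emph{NeurIPS}, 2020. arXiv:2006.08791.

\bibitem[Yuan et~al.(2023)]{yuan}
H.~Yuan, N.~Xu, Y.~Shi, X.~Geng and Y.~Rui. Learning from biased soft labels. arXiv:2302.08155, February 2023. A later version, with X.~Yang, appeared at NeurIPS 2023.

\bibitem[Zhivotovskiy and Hanneke(2016)]{zh}
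N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{one}}\label{pone}
If $h(x)=h^*(x)$, both sides equal $1$. Otherwise let
\[
u=\Pr(h(x)\in S,\ y\notin S\mid x),\qquad v=\Pr(h(x)\notin S,\ y\in S\mid x).
\]
By (A2), $u\le q$ and $v-u=\Pr(y\in S\mid x)-\Pr(h(x)\in S\mid x)\ge p-q$.
Since $t>1$ and $qt=p/t=\sqrt{pq}$,
\begin{align*}
\E[w_h(x,S)\mid x]&=1+u(t+t^{-1}-2)-(v-u)(1-t^{-1})\\
&\le1+q(t+t^{-1}-2)-(p-q)(1-t^{-1})=1-p-q+2\sqrt{pq}=1-\kappa. \tag*{$\square$}
\end{align*}

\subsection{Proof of Lemma \ref{two}}\label{ptwo}
The $i$th factor lies between $0$ and $1+\kappa(e_h(x_i')-e_h(x_i))$.
Expanding the product of these upper bounds, we find that the left side is at most
\[
\sum_{I\subseteq\{1,\dots,n\}}\kappa^{|I|}\ \E\sum_{h\in\cH_T}\prod_{i\in I}\big(e_h(x_i')-e_h(x_i)\big).
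\]
If $I\ne\emptyset$, exchange $x_i$ and $x_i'$ for one $i\in I$.
This preserves the joint law and the set $T$, and it changes the sign of the inner sum, so the expectation is zero.
The term $I=\emptyset$ equals $\E|\cH_T|$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{pmain}
Let $\hat h=\cA(\mathbf z)$. Since $\Emp(\hat h)\le\Emp(h^*)$, we have $\prod_i w_{\hat h}(x_i,S_i)\ge1$.
Draw fresh independent instances $x_1',\dots,x_n'$, and let $T$ be the set of all the $x_i$ and $x_i'$. Then
\begin{align*}
\E\big[(1+\kappa\Err(\hat h))^n\big]
&=\E\prod_{i=1}^n(1+\kappa e_{\hat h}(x_i'))\\
&\le\E\sum_{h\in\cH_T}\prod_{i=1}^n w_h(x_i,S_i)\,(1+\kappa e_h(x_i'))\\
&\le\E\sum_{h\in\cH_T}\prod_{i=1}^n(1-\kappa e_h(x_i))(1+\kappa e_h(x_i'))\ \le\ (2nc^2)^d .
\end{align*}
The first inequality holds because the terms are nonnegative and the restriction of $\hat h$ is in $\cH_T$.
For the second, condition on all $2n$ instances. This fixes $\cH_T$ and leaves the $S_i$ independent, each with its law given $x_i$, so Lemma~\ref{one} applies to each factor.
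The third is Lemma~\ref{two} with \eqref{nat}.
This proves \eqref{moment}.

Markov's inequality now gives $\Pr(\Err(\hat h)\ge\eps)\le(2nc^2)^de^{-rn}$.
For any $r>0$ and $n>N(r)$, the bound $\log s\le s/2$ at $s=rn/d$ yields
\begin{equation}\label{arith}
(2nc^2)^de^{-rn}=\Big(\frac{2dc^2}{r}\Big)^d\Big(\frac{rn}{d}\Big)^de^{-rn}\le\Big(\frac{2dc^2}{r}\Big)^de^{-rn/2}<\delta ,
\end{equation}
as required. \hfill$\square$

\subsection{Proof of Theorem \ref{zero}}\label{pzero}
Given $(x,y)$, each label lies in $S$ with probability at most $g(x,y)=\Pr(y\in S\mid x,y)+\gamma$, and $\E g=1-\Delta+\gamma$.
Condition on all $(x_i,y_i)$ and take a union bound over the restrictions of $\cH$ to $\{x_1,\dots,x_n\}$. By \eqref{nat},
\[
\Pr\big(\exists h\in\cH:\Emp(h)=0\big)\le(nc^2)^d\,\E\prod_{i=1}^n g(x_i,y_i)=(nc^2)^d(1-\Delta+\gamma)^n .
\]
Since $\theta>0$, definition \eqref{printed} gives $e^{-a}\ge(2-2\Delta)e^{-\theta}=1-\Delta+\gamma$.
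Now apply \eqref{arith} with $r=a$. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}\label{plower}
We use Le Cam's two-point method.
Let $P_j$ be the law of the observed pair $(x,S)$ when $h^*=h_j$.
Any output is wrong at $\xi_1$ for at least one target.
The two failure probabilities therefore sum to at least
\[
M=\sum\min(P_1^{\otimes n},P_2^{\otimes n}),
\]
where the sum runs over all observed datasets.
The two laws agree on datasets that avoid $\xi_1$, so $M\ge(1-\eps)^n$.

Next, let $D=\I(x=\xi_1)\big(\I(1\in S)-\I(2\in S)\big)$. By construction, $P_1=t^{2D}P_2$ and
\[
\sum\sqrt{P_1P_2}=1-\eps+\eps\big(2\sqrt{pq}+1-p-q\big)=1-\kappa\eps .
\]
Under the probability law $Q=\sqrt{P_1P_2}/(1-\kappa\eps)$, the variable $D\in\{-1,0,1\}$ is symmetric.
Independent copies thus satisfy $\E_Q|D_1+\dots+D_n|\le\sqrt n$, and Jensen's inequality gives
\[
M=(1-\kappa\eps)^n\,\E_Q\,t^{-|D_1+\dots+D_n|}\ge(1-\kappa\eps)^n\,t^{-\sqrt n}.
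\]
This proves \eqref{lb}.

Finally, suppose that $n>N(r)$ suffices for all $\delta$.
For large $n$, take $\delta=(2c^2/r)e^{2-rn/2}<1$, so that $N(r)=n-2/r<n$.
Then \eqref{lb} forces $\delta\ge\frac12(1-\kappa\eps)^nt^{-\sqrt n}$.
Taking $n$th roots and letting $n\to\infty$ gives $e^{-r/2}\ge1-\kappa\eps$. \hfill$\square$

\subsection{Proof of Inequality (\ref{nat})}\label{pnat}
This is the standard induction, included for completeness.
Put $K=\binom c2$.
We show that a class $F$ on $m$ points, of Natarajan dimension at most $d$, has at most $(1+mK)^d$ members.
This suffices, since $1+mK\le mc^2$ for $m\ge1$.

If $m=0$ or $d=0$, then $|F|\le1$.
Otherwise remove one point, and let $F'$ be the class of restrictions to the remaining points.
For labels $i<j$, let $F_{ij}$ consist of the members of $F'$ that extend to $F$ with both values $i$ and $j$.
Each $F_{ij}$ has dimension at most $d-1$, because the removed point can be added to any set that it shatters.
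A member of $F'$ with $s$ extensions lies in $\binom s2\ge s-1$ of the classes $F_{ij}$.
With $B=1+(m-1)K$, induction on $m$ gives
\[
|F|\le|F'|+\sum_{i<j}|F_{ij}|\le B^d+KB^{d-1}\le(B+K)^d=(1+mK)^d. \tag*{$\square$}
\]

\end{document}
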